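# Joint Scoring Rules Can Make Honest Conditional Prediction a Dominant Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who acts on conditional predictions gives the predictors a reason to steer the decision. Hudson (2025) showed that zero-sum competition prevents this in Nash equilibrium. However, an agent who expects a rival to make a mistake can still profit from lying. We show that honesty can be made a dominant strategy for any $n\ge 2$ risk-neutral agents with fixed beliefs. Our first mechanism is deterministic, and its scores are symmetric, sum to zero, and do not depend on the principal's preferences. When the agents know the truth, its only equilibrium is honest and selects the best action. Like Hudson's disagreement-seeking rule, it is sensitive to noise. Our second mechanism lets scores depend on a random draw. It keeps dominance, still takes the best action with certainty in equilibrium, and, for any continuous utility, is certain to take a nearly best action when reports are nearly accurate. Its scores sum to zero when $n\ge3$. With at least three outcomes, we prove that these guarantees require the draw, and that making the scores sum to zero requires the third agent.

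## 1 Introduction

A decision maker can ask an expert, human or AI, what would follow from each available action. Only the prediction for the chosen action is ever tested, so an expert rewarded for accuracy may distort the others to control which test is run. Othman and Sandholm (2010) showed that no symmetric scoring rule fixes this for a single expert when the principal takes the action with the best prediction.

Hudson (2025, Theorem 2) overcame this with two or more agents who know the true distributions. Each receives their own proper score minus the average score of the others. The principal follows the *optimistic-max* rule, taking the action with the most preferred prediction from any agent. In every pure Nash equilibrium, the best action is taken and is predicted honestly.

This guarantee depends on each agent expecting the others to be honest. Suppose two actions succeed with probabilities $(0.5,0.4)$, the principal wants success, and the base score is negative squared error. If agent 2 reports $(0.5,0.1)$, honesty earns agent 1 nothing. Reporting $(0.5,0.6)$ moves the principal to the worse action and earns $0.3^2-0.2^2>0$. An error that would have been harmless now pays another agent to manipulate the decision.

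We ask whether honesty can be optimal whatever the other agents report.

### 1.1 Our Contribution

Our first result, Theorem 2, strengthens the main theorem of Hudson (2025) within the same model. For every $n\ge2$ and every complete and transitive preference, a deterministic mechanism makes honesty a dominant strategy. Its scores are symmetric and sum to zero. When the agents know the truth, honesty about all actions is the only equilibrium, even allowing mixed and coarse correlated play, and the best action is taken.

That mechanism gives up the optimistic-max rule's tolerance of small errors, a property we call *stability*. Theorems 4 and 5 recover it by letting scores depend on a random draw. Honesty remains dominant, and every equilibrium selects the best action with probability one. If utility is $L$-Lipschitz and reports are within $\delta$ of the truth, the principal loses at most $6L\delta$ for every draw. For expected utility, the constant can be brought arbitrarily close to the $2$ guaranteed by the optimistic-max rule.

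Two impossibility theorems complete the picture. Suppose there are at least two actions and three outcomes. We want one symmetric scoring rule that, for every expected-utility principal, can be paired with a decision rule to give both dominance and Hudson's equilibrium guarantee. The table shows when this is possible under each additional requirement.

| Additional requirement | $n=2$ | $n\ge3$ |
|---|---|---|
| Deterministic, with scores summing to zero | Yes (Thm. 2) | Yes (Thm. 2) |
| Stable, with scores that use no draw | No (Thm. 6) | No (Thm. 6) |
| Stable | Yes (Thms. 4, 5) | Yes (Thms. 4, 5) |
| Stable, with scores summing to zero | No (Thm. 7) | Yes (Thms. 4, 5) |

Finally, Theorem 8 makes honesty strictly dominant for a principal who will accept a small chance of an arbitrary action when the agents disagree.

### 1.2 Related Work

The closest work is Hudson (2025). Besides the result above, it shows that choosing any action on which the agents disagree makes honesty the unique pure equilibrium. Our first decision rule refines this idea by specifying which disagreement to pursue. Our second builds on that paper's random-max rule, and the first half of the proof of Theorem 4 follows its main argument. Hudson, Sosis and Petrov (2026) extend joint scoring to elicit the relevant outcomes, again with equilibrium guarantees.

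Other approaches change what is required of the principal. Chen et al. (2014) randomize over all actions, and Monroe and Waggoner (2024) use importance weights to obtain a budget-balanced wagering mechanism for decisions. Oesterheld and Conitzer (2020) tie payments to the principal's utility. York, Dahleh and Parkes (2021) use a prior under which agents are uncertain about the decision, and Wang and Pfeiffer (2023) score predictions of a proxy.

Several of our tools are known. Cai et al. (2013), building on Savage (1971), show that a mechanism can truthfully maximize any function of the predictions that is convex in each agent's report. The dominance step of Theorem 2 is an instance of their argument. What we add there is a function that also balances the scores and leaves a unique equilibrium. Elicitation by random offers goes back to Becker, DeGroot and Marschak (1964) and Schervish (1989). Challenges are a standard device in implementation theory (Moore and Repullo 1988), as is balancing payments through uninvolved agents (Green and Laffont 1979). The integral identity in Lemma 9 is the one underlying Hagerty and Rogerson's (1987) analysis of posted prices.

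## 2 Background and Definitions

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and outcomes, and write $\Delta=\Delta(\mathcal O)$. Norms are Euclidean, and $e_o$ is the point mass on $o$.

The principal has complete and transitive preferences over $\Delta$. Tie-breaking refines them to a complete and transitive relation $\succsim$ on $\mathcal A\times\Delta$, under which pairs with different actions are never tied. For $r\in\Delta^{\mathcal A}$, let $k(r)$ be the action $a$ whose pair $(a,r_a)$ is most preferred. The true distributions are $q\in\Delta^{\mathcal A}$, and the best action is $a^*=k(q)$. An *expected-utility* principal has preferences represented by a linear function on $\Delta$.

Each of $n$ agents submits a report $p_i\in\Delta^{\mathcal A}$. We write $p_{\cdot,a}=(p_{1,a},\dots,p_{n,a})$, and $\mathbf r$ for the profile in which everyone reports $r$. A *mechanism* consists of a decision rule $D$, which chooses an action and may be stochastic, and a joint scoring rule, which pays agent $i$ the real number $S_i(a,p,o)$.

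A mechanism *uses a draw* if the decision and scores also depend on a random variable that is independent of the reports and revealed after they are made. A stochastic decision rule whose scores depend only on $(a,p,o)$ does not count as using a draw.

A scoring rule is *symmetric* if it is unchanged by relabeling agents, actions and outcomes. Any draw is relabeled too, and its distribution must be invariant. A scoring rule is *balanced* if the scores always sum to zero. The zero-sum rules of Hudson (2025) are a special case. None of the scoring rules we construct depends on the principal's preferences.

Agents maximize expected score. Let $U_i(p;q)$ be agent $i$'s expected score, including the effect of $p$ on the decision. We assume it is finite, and note that it is affine in $q$. Honesty is *dominant* if
$$U_i(q,p_{-i};q)\ge U_i(p_i,p_{-i};q)\qquad\text{for all } i,\ p,\ q,$$
and *strictly dominant* if the inequality is strict whenever $p_i\ne q$. Since $q$ is arbitrary, this also covers agents with different beliefs, provided they do not treat each other's reports as evidence.

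Statements about equilibrium assume, as in Hudson (2025), that all agents know $q$. An *equilibrium* is a profile at which no agent can strictly gain by changing their report. A *coarse correlated equilibrium* is a distribution over profiles, with well-defined expected scores, such that no agent gains by committing in advance to a fixed report. This includes mixed and correlated equilibria.

A mechanism is *quasi-strictly proper* if, for every $q$, the profile $\mathbf q$ is an equilibrium, and in every equilibrium $a^*$ is chosen with probability one and $p_{i,a^*}=q_{a^*}$ for all $i$. It is *strictly proper* if $\mathbf q$ is always the only equilibrium.

Finally, suppose the principal has a continuous utility function $u:\Delta\to\mathbb R$. A mechanism is *stable* if, whenever $u(r_a)>u(r_b)$ for all $b\ne a$, it chooses $a$ with probability one at every profile in some neighborhood of $\mathbf r$. The optimistic-max rule is stable.

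## 3 Theoretical Results

We begin with a standard consequence of dominance. Proofs not given in this section are in Appendix A.

**Lemma 1.** *Suppose honesty is dominant. Then $p$ is an equilibrium if and only if $U_i(p;q)=U_i(q,p_{-i};q)$ for all $i$. Every coarse correlated equilibrium puts probability one on equilibria.*

For predictions $x=(x_1,\dots,x_n)$ about one action, with mean $\bar x$, measure disagreement by
$$V(x)=\sum_i\|x_i-\bar x\|^2,\qquad W(x)=V(x)^{n/2}.$$
The *max-variance* decision rule restricts attention to the actions maximizing $V(p_{\cdot,a})$, and applies the optimistic-max rule among them. The *variance scoring rule* is
$$S_i(a,p,o)=W(x)+\langle\nabla_iW(x),\,e_o-x_i\rangle,\qquad x=p_{\cdot,a},$$
where $\nabla_iW(x)=nV(x)^{n/2-1}(x_i-\bar x)$, which is zero when $V(x)=0$. For $n=2$, this is half the difference of the agents' Brier scores.

**Theorem 2.** *Let $n\ge2$. The variance scoring rule is bounded, symmetric and balanced. Combined with the max-variance decision rule, for any preferences of the principal:*

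1. *Honesty is dominant.*
2. *The only coarse correlated equilibrium is $\mathbf q$, and it selects $a^*$. In particular, the mechanism is strictly and quasi-strictly proper.*
3. *Any deviation from $\mathbf q$ by a coalition of fewer than $n$ agents strictly lowers the coalition's total expected score.*

*Proof.* Boundedness and symmetry are immediate. For balance, note that $\sum_i(x_i-\bar x)=0$ and $\sum_i\langle x_i-\bar x,x_i\rangle=V(x)$. Hence $\sum_iS_i=nW(x)-nW(x)=0$.

The function $\sqrt V$ is a seminorm, so $W=(\sqrt V)^n$ is convex and lies above its tangent planes. If $a=D(p)$, then
$$U_i(p;q)=W(p_{\cdot,a})+\langle\nabla_iW(p_{\cdot,a}),\,q_a-p_{i,a}\rangle\le W(q_a,p_{-i,a})\le\max_bW(q_b,p_{-i,b}).$$
When $p_i=q$, the first inequality is an equality, and the decision rule makes the second an equality too. So honesty is dominant.

By Lemma 1, in equilibrium agent $i$ receives $\max_bW(q_b,p_{-i,b})\ge0$. These amounts sum to zero, so each is zero. This forces $p_{j,b}=q_b$ for all $b$ and all $j\ne i$. Since $i$ is arbitrary and $n\ge2$, we have $p=\mathbf q$. At this profile every action has variance zero, so $a^*$ is chosen. Lemma 1 extends the conclusion to coarse correlated equilibria.

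Finally, suppose $p\ne\mathbf q$, but there are agents outside the coalition and they are honest. Each of them receives $\max_bW(p_{\cdot,b})>0$. By balance, the coalition's total is negative. $\square$

Each agent would like to be tested where they think their rivals are most wrong. The max-variance rule already chooses that action when they report honestly, leaving nothing to gain from steering. The exponent makes $W$ homogeneous of degree $n$, which is what lets all $n$ scores cancel.

Theorem 2 also shows that the uniqueness claim in Hudson (2025, Theorem 6) needs further hypotheses. That claim says a symmetric, quasi-strictly proper pair must have expected scores of the form
$$s(p_{i,a},q_a)-\frac1{n-1}\sum_{j\ne i}s(p_{j,a},q_a)+c.$$
Balance would force $c=0$. Let every action have true distribution $x$, and fix $y\ne x$. Consider the profile where agent 1 predicts $x$ for every action and all others predict $y$, and the profile with $x$ and $y$ exchanged. Under the displayed form, agent 1's two expected scores add to zero. Under the variance scoring rule they are $W_0$ and $-(n-1)W_0$, where $W_0=W(x,y,\dots,y)>0$. These do not add to zero when $n\ge3$.

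### 3.1 Noisy Predictions

The max-variance rule is not stable, since a tiny disagreement about a terrible action can cause it to be chosen. We would like the principal to ignore disagreements that are too small to matter, without creating a reason to lie.

Given an action $b$ and a *benchmark* $t\in\mathcal A\times\Delta$, let
$$B(b,t)=\{z\in\Delta:(b,z)\succsim t\}$$
be the predictions that would make $b$ at least as good as the benchmark. For each $(b,t)$, the principal fixes a *tolerance relation* $\approx_{b,t}$ on $\Delta$, specifying which disagreements to ignore. We require three conditions.

**Condition 1.** *The relation $\approx_{b,t}$ is reflexive and symmetric.*

**Condition 2.** *For each $y$, the set $\{x:x\approx_{b,t}y\}$ is closed and convex.*

**Condition 3.** *If $x\in B(b,t)$ and $x\approx_{b,t}y$, then $x=y$.*

These can be met for any preferences. Define the *distance tolerance* by
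$$x\approx_{b,t}y\iff 2\|x-y\|\le\min\{\|x-z\|,\|y-z\|\}\ \text{ for all } z\in B(b,t).$$
Condition 1 is clear, and taking $z=x$ gives Condition 3. For Condition 2, both $4\|x-y\|^2-\|x-z\|^2$ and $4\|x-y\|^2-\|y-z\|^2$ are convex quadratics in $x$. The set in question is an intersection of their sublevel sets, whatever the shape of $B(b,t)$.

Given the reports, write
$$t_j=(k(p_j),\,p_{j,k(p_j)}),\qquad K_{j,b}=\{x:x\approx_{b,t_j}p_{j,b}\}.$$
Both depend only on agent $j$'s report. The *challenge mechanism* runs as follows.

1. Independently and uniformly, draw an ordered pair of distinct agents $(i,j)$, an action $b$, and a bet $f\in[-1,1]^{\mathcal O}$. Agent $i$ is the challenger and agent $j$ is the proposer.
2. The challenge *succeeds* if $f\cdot p_{i,b}>0$ and $f\cdot x<0$ for every $x\in K_{j,b}$. The principal takes $b$ if it succeeds, and $k(p_j)$ otherwise.
3. If $b$ was taken and $f\cdot p_{i,b}>0>f\cdot p_{j,b}$, the challenger receives $f_o$ when outcome $o$ occurs. Otherwise the challenger receives zero. The proposer receives zero. When $n\ge3$, the remaining agents share the cost of the challenger's payment equally.

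Step 3 does not refer to preferences or tolerances, so one symmetric scoring rule serves every principal. Scores lie in $[-1,1]$ and are balanced when $n\ge3$.

**Lemma 3.** *Under Conditions 1–3, honesty is dominant in the challenge mechanism, even conditional on the draw. If $p_i$ is a best response to $p_{-i}$ and $p_{i,b}\ne q_b$, then both $p_{i,b}$ and $q_b$ belong to $K_{j,b}$ for every $j\ne i$.*

**Theorem 4.** *Let $n\ge2$. For any preferences and any tolerance relations meeting Conditions 1–3, the challenge mechanism makes honesty dominant and is quasi-strictly proper. In every coarse correlated equilibrium, with probability one, $a^*$ is chosen, all scores are zero, and every agent has $p_{i,a^*}=q_{a^*}$ and $k(p_i)=a^*$.*

*Proof.* Lemma 3 gives dominance, so $\mathbf q$ is an equilibrium. By Lemma 1, it suffices to prove the remaining claims for an arbitrary equilibrium $p$.

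First we show that, for $i\ne j$,
$$p_{i,b}\in B(b,t_j)\ \text{ or }\ q_b\in B(b,t_j)\quad\Longrightarrow\quad p_{i,b}=q_b.\tag{1}$$
Suppose $p_{i,b}\ne q_b$. By Lemma 3, both are related to $p_{j,b}$. The one lying in $B(b,t_j)$ equals $p_{j,b}$ by Condition 3. Then $p_{j,b}\in B(b,t_j)$, so the other also equals $p_{j,b}$, a contradiction.

Now let $(b,p_{i,b})$ be a most preferred pair among all reports. It is at least as good as every benchmark $t_j$, so by (1) it is honest. Hence no reported pair is preferred to $(a^*,q_{a^*})$, which means $q_{a^*}\in B(a^*,t_j)$ for all $j$. Applying (1) again, every agent reports $q_{a^*}$ for $a^*$. It follows that $t_j=(a^*,q_{a^*})$ for every $j$.

It remains to rule out successful challenges. All agents have the same benchmark, so for each $b$ they share one relation $\approx$. Fix $i\ne j$. If $p_{i,b}\ne q_b$, Lemma 3 gives $p_{i,b}\approx p_{j,b}$. If $p_{j,b}\ne q_b$, Lemma 3 and symmetry give the same conclusion. If both are honest, it follows from reflexivity. So $p_{i,b}\in K_{j,b}$ in every case, and no challenge succeeds.

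The principal therefore takes $k(p_j)=a^*$. All predictions for $a^*$ agree, so no payment is made. $\square$

The proposer's report sets the terms of a challenge but earns nothing from them, and the challenger can only accept or decline those terms. Convexity ensures that any lie extending beyond the tolerated set is exposed by some bet. Symmetry ensures that a costless lie cannot provoke a successful challenge from someone else.

We next bound the harm from inaccurate reports. For a continuous utility $u$, let
$$\rho(\delta)=\max\{|u(x)-u(y)|:\|x-y\|\le\delta\}.$$
If all predictions are within $\delta$ of the truth, the optimistic-max rule loses at most $2\rho(\delta)$.

**Theorem 5.** *Suppose the principal has a continuous utility $u$, and $\|p_{i,a}-q_a\|\le\delta$ for all $i$ and $a$. With the distance tolerance, the action $\hat a$ chosen by the challenge mechanism satisfies, for every draw,*
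$$u(q_{a^*})-u(q_{\hat a})\le6\rho(\delta).$$
*If $u$ is linear, then for each $\eta\in(0,1)$ there are tolerance relations meeting Conditions 1–3 for which the bound is $2\rho(\delta)/(1-\eta)$. In both cases the mechanism is stable.*

### 3.2 Limits on Stable Mechanisms

The challenge mechanism uses a draw, and it is balanced only when there is a third agent. With three or more outcomes, neither feature can be removed.

**Theorem 6.** *Let $n\ge2$, $|\mathcal A|\ge2$ and $|\mathcal O|\ge3$. Let $S$ be any joint scoring rule that uses no draw and treats agents symmetrically. There is an expected-utility principal for whom no decision rule, deterministic or stochastic, combines with $S$ to give a stable, quasi-strictly proper mechanism in which honesty is dominant.*

This result does not assume balance. It shows that the manipulation in our opening example cannot in general be removed by finding a better symmetric scoring rule for the optimistic-max decision rule.

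The idea is that stability creates a region in which disagreements about an inferior action are ignored. As the principal approaches indifference, that region must shrink. Dominance ties its extent to the scoring rule, which is the same for every principal.

**Theorem 7.** *Let $n=2$, $|\mathcal A|\ge2$ and $|\mathcal O|\ge3$, and let the principal have any nonconstant linear utility. No balanced mechanism is stable and quasi-strictly proper while making honesty dominant. This holds even if the mechanism uses a draw, is asymmetric, and is designed for that utility.*

With two agents, balance and dominance force large bets to be built out of bets on small disagreements. Stability forbids small bets on an inferior action, while quasi-strict properness requires bets on the best one. The proof shows that these requirements are incompatible where the best action changes. It makes no smoothness assumption.

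### 3.3 Stochastic Choice

Some principals will accept a small risk of a bad action in exchange for strict incentives on every prediction. Fix any decision rule $D_0$ and any $\epsilon\in(0,1]$.

With probability $\epsilon$, the *posted-bet mechanism* draws a pair of agents, an action $b$, an outcome $o'$ and a price $\tau\in[0,1]$, all independently and uniformly. If $\tau$ is strictly between the two agents' probabilities for $o'$ given $b$, the principal takes $b$. The agent with the lower probability then pays the other $\mathbf 1[o=o']-\tau$. In all other cases, the principal follows $D_0$ and scores are zero.

**Theorem 8.** *For $n\ge2$, the posted-bet mechanism has bounded, symmetric and balanced scores, and makes honesty strictly dominant. It overrides $D_0$ with probability at most $\epsilon\max_{i,j,b,o}|p_{i,b,o}-p_{j,b,o}|$. If $D_0$ is the optimistic-max rule, its unique equilibrium selects $a^*$ with certainty.*

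This is consistent with the need for full support found by Chen et al. (2014). Every action has positive probability at almost every profile, but the randomization disappears when the agents agree.

## 4 Discussion

Joint scoring does not have to rely on agents trusting each other's reports. Dominance is available deterministically, and a random draw makes it compatible with tolerance of noise. Neither construction requires writing the principal's values into the scores.

Some restrictions remain. The principal must commit to the decision rule off the equilibrium path, and the challenge mechanism asks them to evaluate distributions that no agent reported. Agents must be risk neutral and care only about their scores. We do not address agents who would learn from each other's private information. Our constructions work for any finite outcome set, but the impossibility theorems leave the case of two outcomes open.

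## Appendix A: Proofs

### Main Results

*Proof of Lemma 1.* Honesty is always a best response, which gives the first claim. For the second, the gain $U_i(q,p_{-i};q)-U_i(p;q)$ is nonnegative at every profile. In a coarse correlated equilibrium its expectation is at most zero. So it vanishes almost surely, for each $i$. $\square$

### Noisy Prediction Proofs

*Proof of Lemma 3.* First we check that the bet is paid exactly when the challenge succeeds. If it succeeds, then $b$ is taken and $f\cdot p_{i,b}>0>f\cdot p_{j,b}$, since $p_{j,b}\in K_{j,b}$. Suppose instead that it fails and $b$ is taken anyway. Then $b=k(p_j)$, so $p_{j,b}\in B(b,t_j)$ and $K_{j,b}=\{p_{j,b}\}$. Failure then means that the inequalities in Step 3 do not both hold.

Conditional on the draw, the challenger's expected score is therefore
$$\mathbf 1[f\cdot x<0\text{ for all }x\in K_{j,b}]\cdot\mathbf 1[f\cdot p_{i,b}>0]\cdot(f\cdot q_b).$$
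The first factor does not depend on $p_i$, so reporting $q_b$ is optimal. Every other agent's expected score is independent of their own report. This proves dominance for each draw.

Now suppose $p_{i,b}\ne q_b$ and, for some $j\ne i$, these points are not both in $K=K_{j,b}$. Call them $x$ and $y$, in an order to be chosen. We claim that one lies outside the convex hull of $K$ and the other. If not, then
$$x=\lambda y+(1-\lambda)z,\qquad y=\mu x+(1-\mu)z'$$
with $z,z'\in K$. Here $\lambda,\mu\in[0,1)$, because $x\ne y$. Substitution gives
$$(1-\lambda\mu)x=(1-\lambda)z+\lambda(1-\mu)z'.$$
So $x\in K$, and then $y\in K$, a contradiction.

We may thus assume that $x$ lies outside the compact convex set $C=\operatorname{conv}(K\cup\{y\})$. Strict separation gives an affine function that is positive at $x$ and negative on $C$. Since coordinates sum to one, it can be written as $z\mapsto f\cdot z$, and we can scale $f$ into the open cube. The strict inequalities persist on an open set of such $f$.

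For these bets, with challenger $i$, proposer $j$ and action $b$, the challenge succeeds under exactly one of the reports $p_{i,b}$ and $q_b$. The dishonest report loses $|f\cdot q_b|>0$. Such draws have positive probability, and lying gains nothing on any other draw. So $p_i$ is not a best response. $\square$

*Proof of Theorem 5.* Write $\rho=\rho(\delta)$, and let $k=k(p_j)$ be the proposer's action. Then
$$u(p_{j,k})\ge u(p_{j,a^*})\ge u(q_{a^*})-\rho.\tag{2}$$
If the challenge fails, $k$ is taken and the loss is at most $2\rho$. If it succeeds, $b$ is taken and $p_{i,b}\not\approx_{b,t_j}p_{j,b}$. It remains to bound the loss in this second case.

Under the distance tolerance, some $z\in B(b,t_j)$ is within $2\|p_{i,b}-p_{j,b}\|\le4\delta$ of one of the two predictions. Thus $\|q_b-z\|\le5\delta$ and $u(z)\ge u(p_{j,k})$. By (2), the loss is at most $\rho+\rho(5\delta)$. Splitting a segment into five equal parts gives $\rho(5\delta)\le5\rho$.

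Now let $u$ be linear. For a benchmark $t=(k,z)$, define the gap $g(x)=u(z)-u(x)$. Set $x\approx_{b,t}y$ if $x=y$, or if both gaps are positive and $\eta\le g(x)/g(y)\le1/\eta$. Condition 1 is clear. Each set in Condition 2 is a single point or the intersection of $\Delta$ with a closed slab. Condition 3 holds because $g\le0$ on $B(b,t)$.

After a successful challenge, let $g_1\le g_2$ be the gaps of the two predictions for $b$. Then $g_2\le g_1+2\rho$, and either $g_1\le0$ or $g_1<\eta g_2$. In both cases $g_1\le2\eta\rho/(1-\eta)$. Since $u(q_b)\ge u(p_{j,k})-g_1-\rho$, inequality (2) bounds the loss by $2\rho+g_1\le2\rho/(1-\eta)$.

For stability at $\mathbf r$, take $q=r$. Choose $\delta$ small enough that the bound is below the utility gap between the best action and the next best. $\square$

### Proofs of the Limits on Stable Mechanisms

*Proof of Theorem 6.* Suppose every linear utility $u$ has a decision rule $D^u$ with the stated properties. We will construct an equilibrium that selects the wrong action. For $x\in\Delta$, write $S_i(a,p,x)=\sum_ox_oS_i(a,p,o)$.

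*Setup.* Place the distributions $r_c$, for $c\in\mathcal A$, at distinct points of a circle in the relative interior of $\Delta$. Each action $c$ is uniquely best at $r$ for some linear utility $u_c$. Let $\gamma_c=S_i(c,\mathbf r,r_c)$, which by symmetry does not depend on $i$.

Choose actions $a$ and $b$ adjacent on the circle such that $\gamma_a=\max_c\gamma_c$, and such that $\gamma_b<\gamma_a$ unless all the $\gamma_c$ are equal. By adjacency, there is a nonconstant linear utility $u_0$ with $u_0(r_a)=u_0(r_b)\ge u_0(r_c)$ for all $c$. Choose $v$ with coordinates summing to zero and $u_0(v)>0$.

Let $r(t)$ be $r$ with $r_b$ replaced by $r_b+tv$. Let $p(t)$ be the profile in which agent $i$ reports $r(t)$ and all others report $r$. By stability, there is $T>0$ such that $D^{u_c}$ surely chooses $c$ at $p(t)$, for every $c$, every $i$ and every $t\in[0,T]$.

*The scoring rule along this path.* Fix $c\ne b$. All the beliefs $r(t)$ agree about $c$, so dominance under $D^{u_c}$ forces $S_i(c,p(t),r_c)=\gamma_c$ on $[0,T]$. For action $b$, define
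$$g(t)=S_i(b,p(t),r_b+tv)-\gamma_a,\qquad h(t)=\sum_ov_oS_i(b,p(t),o).$$
By symmetry, these do not depend on $i$. Dominance under $D^{u_b}$ gives $g(t')\ge g(t)+h(t)(t'-t)$. So $g$ is convex with subgradient $h$, and $g(0)=\gamma_b-\gamma_a\le0$.

If $g(t)\le0$ for some $t\in(0,T]$, call that point $T'$. Otherwise let $T'=T/2$.

*The value of honesty.* Let $u$ be any linear utility for which $a$ is uniquely best at $r$. Let $\pi_c(t)$ be the probability that $D^u$ chooses $c$ at $p(t)$. Under $D^u$, define
$$F(t)=U_i(p(t);r(t))-\gamma_a=\pi_b(t)g(t)+\sum_{c\ne b}\pi_c(t)(\gamma_c-\gamma_a).$$
Dominance gives $F(t')\ge F(t)+\pi_b(t)h(t)(t'-t)$, so $F$ is convex with subgradient $\pi_bh$. By stability, $\pi_a=1$ and $F=0$ near zero. Taking $t=0$ in the last inequality shows that $F\ge0$.

We claim that $F(T')=0$. If $g(T')\le0$, every term in the formula for $F(T')$ is nonpositive, and the claim follows.

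Otherwise $g>0$ on $(0,T]$. Convexity then forces $g(0)\ge0$, so $\gamma_b=\gamma_a$. By our choice of $a$ and $b$, all the $\gamma_c$ are equal. Hence $F=\pi_bg$, and $F'=\pi_bg'$ almost everywhere. The ratio $F/g$ is locally Lipschitz on $(0,T)$ with derivative zero almost everywhere, so it is constant. It vanishes near zero, which proves the claim.

*The bad equilibrium.* The point $T'$ was fixed before $u$ was chosen. Let $q=r(T')$ and $u=u_0+\eta u_a$, with $\eta>0$ small enough that $u(q_b)>u(q_a)$. Action $a$ is uniquely best at $r$, so the profile $\mathbf r$ selects $a$.

Since $q_a=r_a$, each agent earns $\gamma_a$ at $\mathbf r$. Switching to honesty earns $\gamma_a+F(T')=\gamma_a$. By Lemma 1, $\mathbf r$ is an equilibrium under $q$. But $a\ne a^*$, contradicting quasi-strict properness. $\square$

For Theorem 7, consider any balanced two-agent mechanism in which honesty is dominant. For reports $x,y\in\Delta^{\mathcal A}$, define
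$$H(x,y;q)=U_1(x,y;q)+U_2(y,x;q),\qquad G(x,y)=H(x,y;x).$$
The function $H$ is affine in $q$. By balance, $H(x,y;q)=-H(y,x;q)$. By dominance, $G(q,y)=\max_xH(x,y;q)$, so $G$ is nonnegative and convex in its first argument.

Balance also shows that $G(q,y)$ is the sum of the two agents' gains from switching to honesty at $(y,y)$. By Lemma 1,
$$G(q,y)=0\iff(y,y)\text{ is an equilibrium under }q.\tag{3}$$

Let $z:I\to\Delta^{\mathcal A}$ be an affine path on a compact interval. Its *slope function* $\beta(s,t)$ is the slope of the affine map $\lambda\mapsto H(z(s),z(t);z(\lambda))$.

**Lemma 9.** *(a) The slope function is antisymmetric, nondecreasing in $s$, nonincreasing in $t$, bounded, and continuous almost everywhere. It satisfies*
$$G(z(s),z(t))=\int_t^s\beta(\lambda,t)\,d\lambda.$$
*(b) Let $\tilde\beta$ be zero or the slope function of another path on $I$. If $\beta=\tilde\beta$ almost everywhere on a strip $0<s-t<\eta$, where $\eta>0$, then $\beta=\tilde\beta$ almost everywhere on $I^2$.*

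*Proof.* (a) Antisymmetry is inherited from $H$. The number $\beta(s,t)$ is a subgradient at $s$ of the convex function $G(z(\cdot),z(t))$. This gives monotonicity in $s$ and the integral formula. Antisymmetry gives monotonicity in $t$, so $\beta$ is bounded by its values at the corners of $I^2$.

Along each line $\kappa\mapsto(s+\kappa,t-\kappa)$, the function $\beta$ is monotone and has countably many discontinuities. At an interior point, continuity along this line implies continuity in the plane, by monotonicity in each argument. The set of discontinuities is Borel, so it is null by Fubini's theorem.

(b) For $s>t$, antisymmetry and part (a) give
$$(s-t)\beta(s,t)=G(z(s),z(t))+G(z(t),z(s))=\int_t^s[\beta(\lambda,t)+\beta(s,\lambda)]\,d\lambda.$$
The outer equality is linear in $\beta$, so it also holds for $d=\beta-\tilde\beta$. Let $M$ be the essential supremum of $|d(s,t)|/(s-t)^2$ over $s>t$. It is finite, since $d$ is bounded and vanishes almost everywhere on the strip. By Fubini's theorem, for almost every $(s,t)$ with $s>t$,
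$$(s-t)|d(s,t)|\le M\int_t^s[(\lambda-t)^2+(s-\lambda)^2]\,d\lambda=\tfrac23M(s-t)^3.$$
So $M\le\frac23M$, and $M=0$. Antisymmetry handles $s<t$. $\square$

*Proof of Theorem 7.* Suppose such a mechanism exists for the linear utility $u$. Fix distinct actions $a,b$ and an interior point $m$ of $\Delta$. Since $|\mathcal O|\ge3$, there are nonzero vectors $v,w$, with coordinates summing to zero, such that $u(v)>0=u(w)$.

For $(\alpha,h,s)$ in the cube $Q=[-5,5]^3$, let $[\alpha,h,s]$ be the report that predicts

- $m+\alpha v$ for action $a$,
- $m+hv+sw$ for action $b$,
- $m-6v$ for every other action.

Scale $v$ and $w$ so that these are all distributions, and identify points of $Q$ with their reports. Action $a$ is uniquely best when $\alpha>h$, and $b$ is uniquely best when $h>\alpha$.

Fix $\epsilon\in(0,\frac12)$. Let $z_\alpha(s)=[\alpha,\epsilon s,s]$, with slope function $\beta_\alpha$. Set
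$$x=z_{-2\epsilon}(2)=[-2\epsilon,2\epsilon,2],\qquad y=z_{-2\epsilon}(-3)=[-2\epsilon,-3\epsilon,-3].$$
We will bound $G(x,y)$ from below and above, reaching a contradiction as $\epsilon\to0$.

*Step 1: $\beta_{-2\epsilon}=\beta_{-1}$ almost everywhere on $[-1,2]^2$.*

Action $b$ is uniquely best at $z_\alpha(s)$ for all $\alpha\in[-1,-2\epsilon]$ and $s\in[-1,2]$. By stability and compactness, there is $\eta>0$ such that $b$ is surely chosen at any pair of these reports whose parameters $\alpha$ and $s$ each differ by less than $\eta$. At such a pair $(r,r')$, the function $H(r,r';q)$ depends on $q$ only through $q_b$. Let $J(r,r')$ be its derivative in $q_b$ in the direction $\epsilon v+w$. Note that $J$ is antisymmetric.

Take parameters in this range with $|\alpha-\alpha'|<\eta$, $t'<t<s<s'$ and $s'-t'<\eta$. Put $r=z_\alpha(s)$, $r'=z_{\alpha'}(s')$ and $r''=z_\alpha(t)$. Adding the dominance inequalities
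$$H(r,r'';r)\ge H(r',r'';r),\qquad H(r',r'';r')\ge H(r,r'';r')$$
gives $J(r,r'')\le J(r',r'')$. The same argument in the other position, using antisymmetry, gives $J(r',r'')\le J(r',z_{\alpha'}(t'))$. Together these say that
$$\beta_\alpha(s,t)\le\beta_{\alpha'}(s',t').$$

Let $(s',t')\to(s,t)$, and then exchange $\alpha$ and $\alpha'$. This shows that the two slope functions agree at their common interior continuity points with $0<s-t<\eta$. By Lemma 9, they agree almost everywhere. Finitely many such steps connect $\alpha=-1$ to $\alpha=-2\epsilon$.

*Step 2: $G(x,y)$ stays bounded away from zero.*

For each $\lambda\in(1,2]$, Step 1 provides $s\in(1,\lambda)$ and $t\in(-1,0)$ at which the two slope functions agree. By Lemma 9(a),
$$\beta_{-2\epsilon}(\lambda,-3)\ge\beta_{-2\epsilon}(s,t)=\beta_{-1}(s,t)\ge\beta_{-1}(1,0)\ge G([-1,\epsilon,1],[-1,0,0]).$$
Also $\beta_{-2\epsilon}(\lambda,-3)\ge0$ for all $\lambda\ge-3$. Integrating over $[-3,2]$ gives
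$$G(x,y)\ge G([-1,\epsilon,1],[-1,0,0]).$$

A finite convex function is continuous in the interior of $Q$. So as $\epsilon\to0$, the right side tends to $G([-1,0,1],[-1,0,0])$. When the truth is $[-1,0,1]$, the best action is $b$, and the report $[-1,0,0]$ is dishonest about $b$. By quasi-strict properness and (3), the limit is positive.

*Step 3: $G(x,y)$ tends to zero.*

Consider the path $s\mapsto[-2\epsilon,-3\epsilon,s]$ on $[-4,3]$. Action $a$ is uniquely best throughout, while only the prediction for $b$ varies. By stability and compactness, the slope function vanishes on a strip around the diagonal. By Lemma 9(b) it vanishes almost everywhere, and by monotonicity it vanishes on all of $[-3,2]^2$. Therefore
$$G([-2\epsilon,-3\epsilon,2],\,y)=0.$$

The point $x$ is a convex combination of $[-2\epsilon,-3\epsilon,2]$ and $[-2\epsilon,1,2]$, with weight $5\epsilon/(1+3\epsilon)$ on the latter. The latter lies between the fixed points $X_0=[0,1,2]$ and $X_1=[-1,1,2]$. By convexity,
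$$G(x,y)\le5\epsilon\max\{G(X_0,y),\,G(X_1,y)\}.$$

It remains to bound $G(X,y)$ for $X\in\{X_0,X_1\}$, uniformly in $\epsilon$. The point $Y=y+(y-X)/5$ lies in $Q$, and $y=\frac56Y+\frac16X$. Since $H$ is affine in its last argument,
$$0\le G(y,X)=\tfrac56H(y,X;Y)+\tfrac16H(y,X;X)\le\tfrac56G(Y,X)-\tfrac16G(X,y).$$
So $G(X,y)\le5G(Y,X)$. By convexity, $G(Y,X)$ is at most the largest value of $G(\cdot,X)$ at a vertex of $Q$, which does not depend on $\epsilon$. Hence $G(x,y)=O(\epsilon)$, contradicting Step 2. $\square$

### Stochastic Choice Proofs

*Proof of Theorem 8.* Boundedness, symmetry and balance hold by construction. Condition on drawing the pair $\{i,j\}$, the action $b$ and the outcome $o$. Averaging over the price, agent $i$'s expected score is the signed integral
$$\int_{p_{j,b,o}}^{p_{i,b,o}}(q_{b,o}-\tau)\,d\tau=\tfrac12(q_{b,o}-p_{j,b,o})^2-\tfrac12(q_{b,o}-p_{i,b,o})^2.$$
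So $U_i(p;q)$ is a term independent of $p_i$, minus a positive multiple of $\sum_b\|p_{i,b}-q_b\|^2$. Honesty is therefore strictly dominant, and $\mathbf q$ is the unique equilibrium.

The price falls between the two predictions with probability $|p_{i,b,o}-p_{j,b,o}|$, which gives the bound on overrides. At $\mathbf q$ this probability is zero, and the optimistic-max rule chooses $a^*$. $\square$
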